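# On the failure of the closed path formula for RBF neural networks with almost all centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under suitable assumptions on a compact set and on the approximated function, the error of uniform approximation by radial basis function (RBF) neural networks with two fixed centers is the supremum of functionals generated by closed paths. We show that these assumptions cannot be exchanged for a generic choice of centers. For every $d\ge2$ we construct a compact set in $\mathbb R^d$ that contains no closed path for almost every pair of centers, nor for any two distinct centers with algebraic coordinates. Nevertheless, the function $e^{x_1}$ has positive approximation error on this set for every finite set of centers. The pairs that admit a closed path form a set of Hausdorff dimension $2d-1$, which is the least possible for such an example.

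*2020 Mathematics Subject Classification.* 41A30, 41A63, 28A78.

*Key words and phrases.* Radial basis function, closed path, approximation error, girth, Hausdorff dimension.

## 1. Introduction

RBF neural networks go back to Broomhead and Lowe [5]. When their centers may be placed anywhere, they are universal approximators (see, e.g., [17]). This paper concerns networks whose centers are confined to a finite set $S\subset\mathbb R^d$:

$$
\mathcal G(g,S)=\left\{\sum_{i=1}^{N}w_i\,g\!\left(\frac{\|\mathbf x-\mathbf c_i\|}{\sigma_i}-\theta_i\right):\ N\in\mathbb N,\ \mathbf c_i\in S,\ w_i,\theta_i\in\mathbb R,\ \sigma_i\ne0\right\}.
$$

Throughout, the norm in $\mathbb R^d$ is Euclidean, and the activation function $g:\mathbb R\to\mathbb R$ is continuous and nonpolynomial.

Every such network belongs to the space

$$
\mathcal D(S)=\Big\{\sum_{\mathbf c\in S}r_{\mathbf c}(\|\mathbf x-\mathbf c\|):\ r_{\mathbf c}\in C(\mathbb R)\Big\}.
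$$

By [13], the functions $g(t/\sigma-\theta)$ span a dense subspace of $C(I)$ for every compact interval $I$. Hence $\mathcal G(g,S)$ and $\mathcal D(S)$ have the same closure in $C(Q)$ for every compact $Q\subset\mathbb R^d$. The approximation error of $f\in C(Q)$ is

$$
E(f,S)=\inf_{r\in\mathcal G(g,S)}\|f-r\|=\inf_{r\in\mathcal D(S)}\|f-r\|,\qquad \|f\|=\max_Q|f|.
$$

For two centers, Asgarova and Maharov [3] obtained the formula

$$
E(f,\{\mathbf c_1,\mathbf c_2\})=\sup_{p\subset Q}|G_p(f)|,\tag{1.1}
$$

where $G_p(f)$ is the alternating mean of $f$ along a closed path $p$ (see also [2]). They assume that $f$ has a best approximation in $\mathcal D(S)$, that the sections of $Q$ by spheres vary continuously, and that long paths can be closed by adding a bounded number of points.

Some assumption is known to be necessary. For sums $\varphi(x)+\psi(y)$, irrational rotations give compact sets without closed paths on which the sums are not dense (see [10, 15, 16]). Using the distances to two centers as coordinates, one can transfer such an example to any one prescribed pair of distinct centers. The resulting set is built for that pair. It is therefore natural to ask whether (1.1) holds on an arbitrary compact set for *almost every* pair of centers.

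A related question arises from the work of Ismayilova and Ismayilov [12]. Relying on Marshall and O'Farrell [15], they observed that if the classes of points connected by paths are topologically closed, then density is equivalent to the absence of closed paths. Without this hypothesis, does the absence of closed paths for almost all pairs guarantee density for at least *some* finite set of centers?

We answer both questions in the negative for every $d\ge2$. Theorem 2.1 provides a single compact set $Q$, of Hausdorff dimension zero, with the following properties.

- The pairs of centers for which $Q$ contains a closed path form a set of Hausdorff dimension $2d-1$ in $\mathbb R^{2d}$. This set can be made to avoid all pairs of distinct points from any prescribed countable set.
- $E(e^{x_1},S)>0$ for every finite set $S\subset\mathbb R^d$.

The number $2d-1$ cannot be lowered for any compact set with the second property. Thus two random centers suffice to interpolate arbitrary finite data on $Q$, whereas no finite set of centers suffices to approximate $e^{x_1}$ there with arbitrary accuracy. Consequently, for every $k\ge2$ and almost all $k$-tuples of centers, finitely supported annihilating functionals give no positive lower bound for the error.

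## 2. Failure of the formula for the approximation error

**Definition 2.1** (see [2, 3]). *Let $\mathbf a,\mathbf b\in\mathbb R^d$. A sequence $(\mathbf p_1,\mathbf p_2,\dots)$ with $\mathbf p_j\neq\mathbf p_{j+1}$ is a path with respect to $\mathbf a,\mathbf b$ if its consecutive points are equidistant alternately from $\mathbf a$ and from $\mathbf b$, beginning with either center. A path $(\mathbf p_1,\dots,\mathbf p_L)$ with $L$ even is closed if $(\mathbf p_1,\dots,\mathbf p_L,\mathbf p_1)$ is again a path.*

For the coordinate functions, these objects appear in the work of Diliberto and Straus [7] and Arnold [1] and are known as lightning bolts. Braess and Pinkus [4] used them in ridge function interpolation. For more than two inner functions their role passes to *cycles*, that is, finite sets carrying a nonzero annihilating functional (see [11, 12]).

A closed path $p$ generates the functional

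$$
G_p(f)=\frac1L\sum_{j=1}^L(-1)^{j+1}f(\mathbf p_j),
$$

which vanishes on $\mathcal D(\{\mathbf a,\mathbf b\})$. If there are no closed paths, the supremum in (1.1) is taken to be zero. Put

$$
\mathcal N(Q)=\{(\mathbf a,\mathbf b)\in\mathbb R^{2d}:\ Q\text{ contains a closed path with respect to }\mathbf a,\mathbf b\}.
$$

We write $\dim_H$ for Hausdorff dimension. The Hausdorff content $\mathcal H^s_\infty(X)$ is the infimum of $\sum_j(\operatorname{diam}U_j)^s$ over countable covers of $X$. For the elementary properties of dimensions used below, see [8].

Part (a) of the first lemma is standard. Part (b) shows how small $\mathcal N(Q)$ can be in a counterexample.

**Lemma 2.1.** *Let $Q\subset\mathbb R^d$ be compact, $d\ge2$.*

*(a) If $(\mathbf a,\mathbf b)\notin\mathcal N(Q)$, then networks from $\mathcal G(g,\{\mathbf a,\mathbf b\})$ interpolate arbitrary data on every finite subset of $Q$.*

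*(b) If $\mathcal G(g,\{\mathbf a\})$ is dense in $C(Q)$ for no $\mathbf a\in\mathbb R^d$, then $\dim_H\mathcal N(Q)\ge2d-1$.*

*Proof.* (a) Otherwise some nonzero functional with finite support in $Q$ vanishes on the networks, and hence on $\mathcal D(\{\mathbf a,\mathbf b\})$. No sphere about $\mathbf a$ or $\mathbf b$ can meet its support in exactly one point. So the support contains an infinite path. Two terms of this path with indices of the same parity coincide, which gives a closed path.

(b) For each $\mathbf a$, the function $\|\mathbf x-\mathbf a\|$ is not injective on $Q$, since otherwise $\mathcal D(\{\mathbf a\})$ would restrict to all of $C(Q)$. Thus $\mathbf a$ lies on the bisecting hyperplane $H_{\mathbf a}$ of two distinct points of $Q$. These two points form a closed path with respect to $\mathbf a$ and any $\mathbf b\in H_{\mathbf a}$.

Let $\mathrm{pr}_j:\mathbb R^{2d}\to\mathbb R^{2d-1}$ delete the $j$th coordinate of $\mathbf b$. For each $\mathbf a$, one of these $d$ maps sends $\{\mathbf a\}\times H_{\mathbf a}$ onto $\{\mathbf a\}\times\mathbb R^{d-1}$. The sets $\mathrm{pr}_j\,\mathcal N(Q)$ therefore cover $\mathbb R^{2d-1}$, and projections do not increase dimension. ∎

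From now until the proof of Theorem 2.1 we work in the plane, identified with $\mathbb C$. The construction has two parts. First we produce, for arbitrary centers, flexible cycles whose underlying graphs have large girth. Then we nest these cycles and use their flexibility to remove unwanted equalities of distances.

Two familiar devices are involved. Covering graphs defined by group-valued edge labels are described in [9]. Making different parts of a set thin at different scales is a classical way of placing many configurations in a set of dimension zero (compare [6]).

Fix $k\ge2$, and let $\mathcal C_k\subset\mathbb C^k$ be the open set of tuples $c=(c_1,\dots,c_k)$ with distinct entries. A *motion* is a map $z\mapsto\alpha z+\beta$ with $|\alpha|=1$.

We define finite graphs $\Gamma_0,\Gamma_1,\dots$, depending only on $k$. Every vertex $v$ has a sign $\varepsilon(v)=\pm1$. Every edge joins vertices of opposite signs and has a color in $\{1,\dots,k\}$. Every vertex lies on exactly one edge of each color. To each vertex $v$ of $\Gamma_n$ we attach a motion $M_v$, whose coefficients are real analytic functions of $(c,\varphi)\in\mathcal C_k\times\mathbb R^{q_n}$, in such a way that

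$$
M_u(c_i)=M_v(c_i)\quad\text{whenever an edge of color $i$ joins $u$ and $v$.}\tag{2.1}
$$

The graph $\Gamma_0$ has two vertices of opposite signs, joined by $k$ edges. Here $q_0=0$, and both motions are the identity.

Suppose that $\Gamma_n$ is defined. Number its edges $1,\dots,K$; for $n=0$, number them by their colors. Let $e_j=e_j(c,\varphi)$ be the common value in (2.1) for edge $j$. Let $\tau_j$ be the transposition of $0$ and $j$.

The vertices of $\Gamma_{n+1}$ are the pairs $(v,\pi)$, where $v$ is a vertex of $\Gamma_n$ and $\pi$ is a permutation of $\{0,\dots,K\}$ with $\operatorname{sgn}\pi=\varepsilon(v)$. The sign of $(v,\pi)$ is $\varepsilon(v)$. If edge $j$ joins $u$ and $v$, we join $(u,\pi)$ to $(v,\pi\circ\tau_j)$ by an edge of the same color.

Append new real parameters $\psi=(\psi_0,\dots,\psi_K)$ to $\varphi$, write $\omega_l=\exp(\mathrm i\psi_l)$, and put

$$
M_{(v,\pi)}(z)=\omega_{\pi(0)}M_v(z)+\sum_{j=1}^K(\omega_{\pi(j)}-1)\,e_j.\tag{2.2}
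$$

If edge $j$ has color $i$ and contains $v$, then $M_v(c_i)=e_j$. The right side of (2.2) at $z=c_i$ is then symmetric in $\pi(0)$ and $\pi(j)$. Hence (2.1) holds for $\Gamma_{n+1}$. Note also that

$$
M_{(v,\pi)}=M_v\quad\text{when }\psi=0.\tag{2.3}
$$

For $\xi=(y,\varphi)\in X_n:=\mathbb C\times\mathbb R^{q_n}$, define the points

$$
z_v=z_v(c,\xi)=M_v^{-1}(y).
$$

Since $|z_v-c_i|=|y-M_v(c_i)|$, the ends of an edge of color $i$ give points equidistant from $c_i$. The edges of each color pair the positive vertices with the negative ones. Consequently the functional

$$
\Lambda_{c,\xi}(f)=\frac1{|\Gamma_n|}\sum_{v}\varepsilon(v)f(z_v),\tag{2.4}
$$

where $|\Gamma_n|$ is the number of vertices, vanishes on $\mathcal D(\{c_1,\dots,c_k\})$ and has norm at most one.

Call a closed walk in a graph *reduced* if it has positive length and any two cyclically consecutive edges in it are different.

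**Lemma 2.2.** *Every reduced closed walk in $\Gamma_n$ has length at least $n+2$.*

*Proof.* Let $\ell_n$ be the least length of such a walk, so that $\ell_0=2$. A shortest reduced closed walk repeats no vertex before it closes, since the part between two closest repetitions is itself a reduced closed walk. In particular, its edges are distinct.

Consecutive edges of a reduced closed walk in $\Gamma_{n+1}$ have different colors. Its projection to $\Gamma_n$ is therefore reduced, and so $\ell_{n+1}\ge\ell_n$.

If equality held, some reduced closed walk in $\Gamma_{n+1}$ would project to a walk with distinct edges $j_1,\dots,j_L$. Closedness in $\Gamma_{n+1}$ would require $\tau_{j_1}\circ\dots\circ\tau_{j_L}$ to be the identity. But this permutation sends $0$ to $j_L$. Hence $\ell_{n+1}>\ell_n$. ∎

The next lemma says that (2.1) lists all identities of its kind. In it $c$ is fixed, and $\equiv$ means equality for all values of the angular parameters.

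**Lemma 2.3.** *Let $c\in\mathcal C_k$ and $n\ge1$, and let $u\ne v$ be vertices of $\Gamma_n$.*

*(a) If $a,b\in\mathbb C$ and $M_u(a)\equiv M_v(b)$, then $u$ and $v$ are joined by an edge, and $a=b=c_i$, where $i$ is its color.*

*(b) If $M_v^{-1}M_u$ is a translation for every $\varphi$, then the translation vectors do not all lie on one line through the origin.*

*Proof.* (a) Consider the assertion

$(*)_n$: the functions $e_1,\dots,e_K$ attached to the edges of $\Gamma_n$ are pairwise different.

It holds for $n=0$, since $e_j=c_j$. For $n\ge1$ it follows from (a) for $\Gamma_n$. Indeed, suppose two edges of colors $i,i'$ with positive ends $u,v$ give the same function. Then $M_u(c_i)\equiv M_v(c_{i'})$. Positive vertices are not adjacent, so $u=v$, and then $i=i'$.

Now let $n\ge0$, and assume (a) for $\Gamma_n$ if $n\geq1$. Suppose that $(u,\pi)\ne(v,\rho)$ and $M_{(u,\pi)}(a)\equiv M_{(v,\rho)}(b)$. By (2.3), $M_u(a)\equiv M_v(b)$. Denote this function of $\varphi$ by $e_0$. Formula (2.2) gives

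$$
\sum_{j=0}^K\omega_{\pi(j)}e_j\equiv\sum_{j=0}^K\omega_{\rho(j)}e_j.
$$

The $\omega_l$ are linearly independent functions of $\psi$, so $e_{\pi^{-1}\rho(j)}\equiv e_j$ for $j=0,\dots,K$. By $(*)_n$, either $\rho=\pi$, or $\rho=\pi\circ\tau_j$ and $e_0\equiv e_j$ for some $j\geq1$.

In the first case, $u$ and $v$ are different vertices of the same sign. This is impossible for $n=0$ and contradicts the induction hypothesis for $n\ge1$.

In the second case, $u$ and $v$ have opposite signs. If $n=0$, then $a=b=c_j$ and edge $j$ joins $u$ and $v$. If $n\ge1$, the induction hypothesis gives an edge $j'$ of some color $i$ joining $u$ and $v$, with $a=b=c_i$. Then $e_{j'}\equiv e_0\equiv e_j$, so $j'=j$. In both situations $(u,\pi)$ and $(v,\rho)$ are joined by an edge of the required color.

(b) We again use induction. Let $(u,\pi)\neq(v,\rho)$ be vertices of $\Gamma_{n+1}$ satisfying the hypothesis. If $n\ge1$ and $u\ne v$, set $\psi=0$ and apply the induction hypothesis.

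Otherwise $M_u=M_v$. Let $\alpha$ be the linear coefficient of this motion. Equality of the linear coefficients in (2.2) forces $\pi(0)=\rho(0)=:l$. The translation vector is

$$
\frac1{\alpha\,\omega_l}\sum_{j=1}^K(\omega_{\pi(j)}-\omega_{\rho(j)})\,e_j.
$$

By (a), it is not identically zero. Neither $\alpha$ nor the sum involves $\psi_l$. Varying $\psi_l$ therefore turns a nonzero translation vector through all directions. ∎

Let $\mathcal L$ be the two-dimensional manifold of lines in the plane, and let $\mathbb P^1$ be the circle of their directions. For $x\ne x'$, let $B(x,x')\in\mathcal L$ be the perpendicular bisector of $x$ and $x'$, and let $\Theta(x,x')\in\mathbb P^1$ be its direction.

The bisector belonging to an edge must pass through the corresponding center. The following lemma shows that all other bisectors move freely.

**Lemma 2.4.** *Let $c\in\mathcal C_k$ and $n\ge1$, and let $u\ne v$ be vertices of $\Gamma_n$. On an open dense subset of $X_n$ we have $z_u\ne z_v$, and the map $\xi\mapsto\Theta(z_u,z_v)$ is a submersion. If $u$ and $v$ are not adjacent, then $\xi\mapsto B(z_u,z_v)$ is also a submersion on an open dense set.*

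*Proof.* These conditions are open, so only density needs proof. Use $x=z_u$ in place of $y$ as a coordinate on $X_n$. Then

$$
z_v=M_v^{-1}M_u(x)=\alpha(\varphi)x+\beta(\varphi),
$$

with $\alpha,\beta$ real analytic and $|\alpha|=1$.

*Case 1: $\alpha\not\equiv1$.* On the open dense set where $\alpha\neq1$, the motion $M_v^{-1}M_u$ is a rotation about $o(\varphi)=\beta/(1-\alpha)$. For $x\ne o(\varphi)$ we have $z_u\ne z_v$, and the bisector passes through $o(\varphi)$. Turning $x$ about $o(\varphi)$ turns the bisector by the same angle. This proves the assertion about $\Theta$.

Let $u,v$ be nonadjacent. If $o(\varphi)$ were equal to a constant $a$ on a nonempty open set, analyticity would give $\beta\equiv(1-\alpha)a$. This means $M_u(a)\equiv M_v(a)$, contrary to Lemma 2.3(a). Hence, on an open dense set of points $\varphi^0$, some directional derivative $\dot o$ is nonzero.

Fix such a point, and describe lines locally by coordinates $(\vartheta,t)$ through the equation

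$$
\operatorname{Re}\big(e^{-\mathrm i\vartheta}(z-o(\varphi^0))\big)=t.
$$

For our bisector, $t=\operatorname{Re}\big(e^{-\mathrm i\vartheta}(o(\varphi)-o(\varphi^0))\big)$. At $\varphi=\varphi^0$, turning $x$ gives $\dot\vartheta=1$ and $\dot t=0$. Varying $\varphi$ in the chosen direction gives $\dot t=\operatorname{Re}(e^{-\mathrm i\vartheta}\dot o)$. This is nonzero for all $x$ off one line through $o(\varphi^0)$. At all these points the differential has rank two.

*Case 2: $\alpha\equiv1$.* By Lemma 2.3(b) and analyticity, $\beta\ne0$ on an open dense set, and the direction of $\beta$ is constant on no nonempty open subset of it. This direction therefore has nonzero differential on an open dense set.

The bisector has normal $\beta$ and passes through $x+\beta/2$. Varying $\varphi$ changes its direction, while moving $x$ along $\beta$ shifts it parallel to itself. Both assertions follow. ∎

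We now consider families of these configurations that serve a compact set of tuples of centers at once.

**Definition 2.2.** *A block of level $n\ge1$ is a quadruple $(k,n,C,W)$. Here $k\ge2$, the set $C\subset\mathcal C_k$ is nonempty and compact, and $W$ is an open, relatively compact subset of $\mathcal C_k\times X_n$ whose projection to $\mathcal C_k$ contains $C$. We say that the block serves the tuples $c\in C$. Its pieces are the compact sets*

$$
P_v=z_v(\overline W),\qquad v\text{ a vertex of }\Gamma_n.
$$

Pieces are regarded as labeled by their block and their vertex, so different pieces may overlap. Two pieces are *adjacent* if they belong to the same block and their vertices are adjacent. Each set $z_v(W)$ is open, because $z_v$ is a motion as a function of $y$. In particular, pieces have nonempty interior.

We use two operations on blocks.

*Refining* replaces a block by finitely many blocks $(k,n,C_j,W_j)$ with $W_j\subset W$ and $\bigcup_jC_j=C$. When there is only one new block, we speak of *shrinking*.

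Suppose that for each $c\in C$ we choose a point $(c,\xi)\in W$ and an open neighborhood of it in $W$. The projection of this neighborhood contains a closed ball about $c$, and finitely many of these balls cover $C$. Intersecting them with $C$, we obtain a refinement in which every $W_j$ is one of the chosen neighborhoods.

*Lifting* replaces a block by $(k,n+1,C,W')$, where

$$
W'=\big\{(c,\xi,\psi):\ (c,\xi)\in W,\ |\psi|<1,\ z_{(v,\pi)}(c,\xi,\psi)\in z_v(W)\text{ for all }(v,\pi)\big\}.
$$

This set is open and contains $W\times\{0\}$ by (2.3), so the result is a block.

A block obtained from a block $\mathcal B$ by a finite sequence of these operations is a *descendant* of $\mathcal B$. The definitions give two properties.

(D1) After each operation, every tuple served by $\mathcal B$ is still served by one of its descendants.

(D2) The vertices of a descendant map onto those of $\mathcal B$ by a sign-preserving map whose fibers all have the same size. Each piece of the descendant lies in the corresponding piece of $\mathcal B$.

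Put $f_0(z)=\exp(\operatorname{Re}z)$.

**Lemma 2.5.** *Let $C\subset\mathcal C_k$ be nonempty and compact, and let $U\subset\mathbb C$ be nonempty and open. There are finitely many blocks of level one that together serve all of $C$, each of which has the following properties.*

*(a) Its pieces are pairwise disjoint and lie in $U$.*

*(b) There is $\gamma>0$ such that $|\Lambda_{c,\xi}(f_0)|\ge\gamma$ for every descendant $(k,n,C',W')$ of the block and all $(c,\xi)\in W'$.*

*Proof.* Fix $c\in C$. The vertices of $\Gamma_1$ may be identified with the permutations $\pi$ of $\{0,\dots,k\}$. With $y'=y+\sum_jc_j$, formula (2.2) gives

$$
z_\pi=\overline{\omega_{\pi(0)}}\,\Big(y'-\sum_{j=1}^k\omega_{\pi(j)}c_j\Big).
$$

Grouping the permutations by the value of $\pi(0)$, we get

$$
(k+1)!\,\Lambda_{c,\xi}(f_0)=\sum_{l=0}^kR_l(\psi)\exp\operatorname{Re}(\overline{\omega_l}\,y'),\tag{2.5}
$$

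where the $R_l$ do not depend on $y'$ and

$$
R_0=\det\big[\exp(-\operatorname{Re}(\overline{\omega_0}\,\omega_lc_j))\big]_{j,l=1}^k.
$$

The functions $\zeta\mapsto\exp(-\operatorname{Re}(\zeta c_j))$ are linearly independent on the unit circle. Indeed, a linear relation would extend analytically to

$$
\sum_j\lambda_j\exp\big(-(c_j\zeta+\overline{c_j}/\zeta)/2\big)=0,\qquad\zeta\ne0.
$$

Letting $\zeta\to\infty$ along a ray on which the numbers $\operatorname{Re}(c_j\zeta)$ are distinct shows that all $\lambda_j$ vanish.

Hence $R_0\not\equiv0$. Choose $\psi$ with $R_0\ne0$ and all $\omega_l$ distinct. The exponentials in (2.5) are then linearly independent functions of $y'$. Thus the analytic function $\xi\mapsto\Lambda_{c,\xi}(f_0)$ is nonzero on an open dense set.

At $\psi=0$ all the points $z_\pi$ equal $y$. Using Lemma 2.4, we can therefore choose $\xi$ so that the $z_\pi$ are distinct points of $U$ and $2\gamma:=|\Lambda_{c,\xi}(f_0)|>0$. Take a relatively compact open neighborhood $W$ of $(c,\xi)$ so small that the sets $z_\pi(\overline W)$ are disjoint, lie in $U$, and satisfy

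$$
|f_0(x)-f_0(z_\pi(c,\xi))|\le\gamma\qquad\text{for }x\in z_\pi(\overline W).
$$

As in the description of refining, finitely many such neighborhoods give blocks serving all of $C$. By (D2), the value at $f_0$ of any functional (2.4) of a descendant differs from $\Lambda_{c,\xi}(f_0)$ by at most $\gamma$. This proves (b). ∎

The next lemma confines a freely moving quantity to an arbitrarily small neighborhood of a finite set, without losing any tuple of centers.

**Lemma 2.6.** *Let $(k,n,C,W)$ be a block, let $Y$ be a smooth manifold, and let $Y_0\subset Y$ be closed and nowhere dense. Let $h:W\to Y$ be smooth. Assume that for each $c\in C$ the map $h(c,\cdot)$ is a submersion at some point. Then there is a finite set $F\subset Y\setminus Y_0$ such that $(k,n,C,h^{-1}(O))$ is a block for every open $O\supset F$.*

*Proof.* Let $c\in C$. Submersions are open maps, so we can choose $\xi$ at which $h(c,\cdot)$ is a submersion and $h(c,\xi)\notin Y_0$. By the implicit function theorem, for every $c'$ in a neighborhood of $c$ there is $\xi'$ with $(c',\xi')\in W$ and $h(c',\xi')=h(c,\xi)$. Cover $C$ by finitely many such neighborhoods, and let $F$ consist of the corresponding values $h(c,\xi)$. ∎

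For a finite family $\mathcal F$ of blocks, let $|\mathcal F|$ be the union of all its pieces. If these pieces are pairwise disjoint, let $Z(\mathcal F)\subset\mathbb C^2$ be the set of pairs $(a,b)$ for which there are different pieces $P,P'$ and points $x\in P$, $x'\in P'$ such that one of the following holds:

- $P,P'$ are not adjacent, and $B(x,x')$ contains at least one of $a,b$;
- $P,P'$ are adjacent, and $B(x,x')$ contains both $a$ and $b$.

Put $\Delta_m=\{(a,b)\in\mathbb C^2:|a|,|b|\le m\}$.

**Lemma 2.7.** *Let $m\in\mathbb N$, and let $A_0\subset\mathbb C$ be finite. By finitely many liftings and refinements, any finite family of blocks can be turned into a family $\mathcal F$ such that:*

*1) all levels are at least $m$, and the pieces are pairwise disjoint and have diameter less than $1/m$;*

*2) $\mathcal H_\infty^{3+1/m}(Z(\mathcal F)\cap\Delta_m)<2^{-m}$;*

*3) $Z(\mathcal F)$ contains no pair of distinct points of $A_0$;*

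*4) $\mathcal H_\infty^{1/m}(|\mathcal F|)<2^{-m}$.*

*Proof.* Let $\mathcal L_0$ be the set of lines meeting $A_0$. Let $\mathbb P_0$ be the set of directions of lines through two points of $A_0$. These sets are closed and nowhere dense in $\mathcal L$ and $\mathbb P^1$, respectively.

For $O\subset\mathcal L$, let $\widehat O$ be the set of pairs $(a,b)$ such that $a$ or $b$ lies on a line from $O$. For $O\subset\mathbb P^1$, let $\widehat O$ be the set of pairs lying on a common line with direction in $O$. In either case, call an open set $O$ *$\eta$-small* if it misses $\mathcal L_0$, respectively $\mathbb P_0$, and

$$
\mathcal H^{3+1/m}_\infty(\widehat O\cap\Delta_m)<\eta.
$$

For such $O$, the set $\widehat O$ contains no pair of distinct points of $A_0$.

Every finite subset $F$ of $\mathcal L\setminus\mathcal L_0$ or of $\mathbb P^1\setminus\mathbb P_0$ has an $\eta$-small neighborhood for every $\eta>0$. Indeed, $\widehat F$ is a finite union of hyperplanes in $\mathbb R^4$. For any $\delta>0$ and a sufficiently small neighborhood $O$ of $F$, the set $\widehat O\cap\Delta_m$ lies within distance $\delta$ of $\widehat F$. It is then covered by at most $\mathrm{const}\cdot\delta^{-3}$ balls of radius $\delta$, with a constant independent of $\delta<1$.

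*Step 1: pairs within a block.* Lift each block to a level at least $m$. Shrink its set $W$ to the subset on which all the $z_v$ are distinct. By Lemma 2.4, this is still a block.

Now take each block and each pair $u\ne v$ of its vertices in turn. Let $h_{uv}$ denote the map $B$ if $u,v$ are nonadjacent, and the map $\Theta$ if they are adjacent. For every $c\in C$, the section of the current set $W$ over $c$ is nonempty and open. Lemma 2.4 therefore allows us to apply Lemma 2.6 to $h_{uv}(z_u,z_v)$, with $Y_0=\mathcal L_0$ or $Y_0=\mathbb P_0$. After shrinking, this map takes its values in an $\eta$-small set $O_{uv}$. We choose $\eta$ so that its product with the total number of pairs treated in this step is less than $2^{-m-1}$.

Next refine each block, using neighborhoods so small that within each new block the pieces are disjoint, have diameter less than $1/m$, and satisfy

$$
h_{uv}(x,x')\in O_{uv}\qquad\text{for all }x\in P_u,\ x'\in P_v.\tag{2.6}
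$$

This is possible because $h_{uv}$ is continuous and $O_{uv}$ is open. All new blocks with the same parent use the same sets $O_{uv}$.

From now on we only shrink blocks. Their number stays fixed, and the properties just obtained persist.

*Step 2: pairs in different blocks.* Take in turn each pair of pieces $P,P'$ belonging to different blocks. Each map $z_v$ is a submersion in $y$. Applying Lemma 2.6 to the map defining $P$, we obtain a finite set $F\subset\mathbb C$.

Apply the lemma to the map defining $P'$, taking for $Y_0$ the union of $F$ and all circles that have a center in $A_0$ and pass through a point of $F$. We obtain a finite set $F'$, disjoint from $F$, such that none of the lines $B(x,x')$ with $x\in F$, $x'\in F'$ belongs to $\mathcal L_0$.

Choose an $\eta'$-small neighborhood $O$ of this finite set of lines. Since the two blocks are different, we can shrink them independently so that $P$ and $P'$ lie arbitrarily close to $F$ and $F'$. In this way we arrange that

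$$
P\cap P'=\varnothing,\qquad B(x,x')\in O\quad\text{for all }x\in P,\ x'\in P'.\tag{2.7}
$$

We choose $\eta'$ so that its product with the number of pairs treated in this step is less than $2^{-m-1}$.

Property 1) now holds. By (2.6) and (2.7), the sets $\widehat O$ from the two steps cover $Z(\mathcal F)$. This gives 2) and 3).

*Step 3: the size of the pieces.* Apply Lemma 2.6 to each map $z_v$ of each block in turn. It places the corresponding piece in an arbitrarily small neighborhood of a finite set. The number of pieces is fixed, so we can achieve 4). Shrinking preserves 1)–3). ∎

We can now prove the main result.

**Theorem 2.1.** *Let $d\ge2$, and let $A\subset\mathbb R^d$ be countable. There is a compact set $Q\subset\mathbb R^d$ with $\dim_HQ=0$ such that, for every continuous nonpolynomial activation function, the following hold.*

*(i) $\dim_H\mathcal N(Q)=2d-1$. In particular, for almost every pair of centers, $Q$ contains no closed path.*

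*(ii) $Q$ contains no closed path with respect to any two distinct points of $A$.*

*(iii) $E(e^{x_1},S)>0$ for every nonempty finite set $S\subset\mathbb R^d$.*

*(iv) For every nonempty finite set $S\subset\mathbb R^d$ there is $f\in C(Q)$ with $E(f,S)=\|f\|=1$.*

*Moreover, every compact set $Q\subset\mathbb R^d$ satisfying (iii) has $\dim_H\mathcal N(Q)\ge2d-1$.*

*Proof.* The last assertion follows from Lemma 2.1(b). In (i) it is therefore enough to prove the upper bound. We first treat $d=2$.

*Construction.* Write $A$ as an increasing union of finite sets $A_m$. Choose a sequence of nonempty compact sets $C_m\subset\mathcal C_{k_m}$ such that every tuple in $\bigcup_{k\ge2}\mathcal C_k$ belongs to one of them. Let $\mathcal F_0$ be empty, and let $Q_0$ be the closed unit disc.

Given $\mathcal F_{m-1}$ and $Q_{m-1}$, apply Lemma 2.5 to $C_m$ and the interior of $Q_{m-1}$. Add the resulting blocks to $\mathcal F_{m-1}$. Apply Lemma 2.7 to the enlarged family, with the number $m$ and the finite set $A_m$. Call the result $\mathcal F_m$, and put $Q_m=|\mathcal F_m|$.

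The sets $Q_m$ are compact, have nonempty interior, and decrease. Define

$$
Q=\bigcap_{m\geq1}Q_m.
$$

In a cover for which $\sum_j(\operatorname{diam}U_j)^s<1$, all diameters are less than one, so increasing $s$ does not increase the sum. Property 4) of Lemma 2.7 thus gives $\mathcal H^s_\infty(Q)=0$ for every $s>0$. Hence $\dim_HQ=0$.

*Closed paths.* We claim that

$$
(a,b)\in\mathcal N(Q)\quad\Longrightarrow\quad(a,b)\in Z(\mathcal F_m)\ \text{ for all sufficiently large }m.\tag{2.8}
$$

Let $(p_1,\dots,p_L)\subset Q$ be a closed path with respect to $a,b$, with indices read modulo $L$. Take $m\ge L$ so large that distinct points of the path are more than $1/m$ apart. Each $p_j$ lies in exactly one piece of $\mathcal F_m$, and distinct points lie in different pieces.

Suppose that $(a,b)\notin Z(\mathcal F_m)$. Each line $B(p_j,p_{j+1})$ contains $a$ or $b$, so the pieces containing $p_j$ and $p_{j+1}$ are adjacent. All the pieces visited therefore belong to one block. Their vertices form a closed walk of length $L$ in a graph $\Gamma_n$ with $n\ge m$.

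If $p_{j-1}$ and $p_{j+1}$ lay in the same piece, they would coincide. Then $B(p_j,p_{j+1})$ would contain both $a$ and $b$, which is also excluded. So the walk is reduced. This contradicts Lemma 2.2 and proves (2.8).

Statement (ii) follows from (2.8) and property 3). Further, let $s>3$, and let $m_0$ satisfy $3+1/m_0\le s$. By (2.8) and property 2),

$$
\mathcal H^s_\infty(\mathcal N(Q))\le\sum_{m\ge m_0}\mathcal H^s_\infty\big(Z(\mathcal F_m)\cap\Delta_m\big)\le2^{1-m_0}.
$$

Letting $m_0\to\infty$, we obtain $\dim_H\mathcal N(Q)\le3$.

*Lower bounds for the error.* Enlarging $S$ does not increase the error. We may therefore assume that $S=\{c_1,\dots,c_k\}$, with $k\ge2$ and $c\in\mathcal C_k$. Choose $m_0$ with $c\in C_{m_0}$. One of the blocks added at stage $m_0$, say $\mathcal B$, serves $c$. Let $\gamma>0$ be its constant from Lemma 2.5.

By (D1), for every $m\ge m_0$ some descendant of $\mathcal B$ in $\mathcal F_m$ serves $c$. It provides a functional $\Lambda_m$ of the form (2.4), supported in $Q_m$ and vanishing on $\mathcal D(S)$. For every $r\in\mathcal D(S)$,

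$$
\max_{Q_m}|f_0-r|\ge|\Lambda_m(f_0-r)|=|\Lambda_m(f_0)|\ge\gamma.
$$

The compact sets $\{x\in Q_m:|f_0(x)-r(x)|\ge\gamma\}$ are thus nonempty and decreasing. They have a common point, which lies in $Q$. Hence $E(f_0,S)\ge\gamma$, proving (iii).

The pieces $P_v$ of $\mathcal B$ are disjoint, so there is a continuous $f:\mathbb C\to[-1,1]$ equal to $\varepsilon(v)$ on each $P_v$. By (D2), $\Lambda_m(f)=1$ for all $m\geq m_0$. The same argument gives $E(f,S)\ge1$. Since $E(f,S)\le\|f\|\le1$, statement (iv) follows.

*Higher dimensions.* Choose a two-dimensional linear subspace $\Pi\subset\mathbb R^d$ on which $x_1$ is not constant and onto which $A$ projects orthogonally in a one-to-one way. Such a subspace exists because $A$ is countable. Identify $\Pi$ with $\mathbb C$ by a similarity under which $x_1=\operatorname{Re}z$. Construct $Q\subset\Pi$ as above, for the projection of $A$.

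If $\mathbf c'$ is the projection of $\mathbf c$ to $\Pi$, then

$$
\|\mathbf x-\mathbf c\|^2=\|\mathbf x-\mathbf c'\|^2+\|\mathbf c-\mathbf c'\|^2,\qquad\mathbf x\in\Pi.
$$

So a continuous radial function with center $\mathbf c$ restricts on $\Pi$ to one with center $\mathbf c'$. This gives (iii) and (iv).

Closed paths in $Q$ depend only on the projections of the centers, which gives (ii). It also shows that $\mathcal N(Q)$ is, in suitable linear coordinates, the product of the planar exceptional set with $\mathbb R^{2d-4}$. Its dimension is therefore at most $3+(2d-4)=2d-1$. ∎

**Corollary 2.1.** *Let $d\ge2$, and let $Q$ be the set of Theorem 2.1, with $A$ the set of points having algebraic coordinates. Let $k\ge2$. For almost every $k$-tuple of centers, and for every $k$-tuple of distinct centers from $A$, the corresponding set $S$ has the following properties: the networks $\mathcal G(g,S)$ interpolate all finite data on $Q$, no nonzero finitely supported functional on $C(Q)$ annihilates them, and $E(e^{x_1},S)>0$.*

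*Proof.* For all these tuples, $(\mathbf c_1,\mathbf c_2)\notin\mathcal N(Q)$. Apply Lemma 2.1(a) and Theorem 2.1(iii). ∎

For $k=2$ and these centers, the right side of (1.1) vanishes for every $f$. For the function in (iv), the left side takes its largest possible value $\|f\|$, and zero is a best approximation. So (1.1) fails for almost all centers even if the existence of a best approximation is assumed. For $k\geq3$, the analogue of (1.1) with cycles in place of closed paths fails in the same way.

We end by noting that the Hausdorff dimension of $Q$ cannot be replaced by its box dimension in Theorem 2.1. The argument is a routine dimension count of the kind used by Mañé [14].

**Proposition 2.1.** *Let $Q\subset\mathbb R^d$ be a compact set of lower box dimension $s<k/(k+1)$. Then $\mathcal G(g,\{\mathbf c_1,\dots,\mathbf c_k\})$ is dense in $C(Q)$ for almost all $(\mathbf c_1,\dots,\mathbf c_k)$.*

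*Proof.* Call a tuple bad if there are $\mathbf x,\mathbf y_1,\dots,\mathbf y_k\in Q$ with $\mathbf y_i\neq\mathbf x$ and $\|\mathbf x-\mathbf c_i\|=\|\mathbf y_i-\mathbf c_i\|$ for all $i$. Parametrizing the bisecting hyperplanes locally, we cover the bad tuples by countably many Lipschitz images of subsets of $Q^{k+1}\times\mathbb R^{k(d-1)}$. Since $\dim_HQ^{k+1}\le(k+1)s<k$, the bad tuples form a null set in $\mathbb R^{kd}$.

For any other tuple, $Q=T_1\cup\dots\cup T_k$, where $T_i$ consists of the points that are alone in $Q$ on their sphere about $\mathbf c_i$. The set $T_i$ is Borel, since $Q\setminus T_i$ is $\sigma$-compact.

Let $\mu$ be a finite signed Borel measure on $Q$ annihilating the networks. Its image under $\mathbf x\mapsto\|\mathbf x-\mathbf c_i\|$ is zero. Every compact subset of $T_i$ is the full preimage in $Q$ of its image, and hence has $\mu$-measure zero. By regularity, $\mu$ vanishes on all Borel subsets of each $T_i$, so $\mu=0$. Density follows from the Hahn–Banach theorem. ∎

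Thus (1.1) does hold for almost all pairs of centers, with both sides zero, on compact sets of lower box dimension less than $2/3$. Also, every compact set satisfying Theorem 2.1(iii) has lower box dimension at least one. We do not know whether the set in Theorem 2.1 can be chosen with lower box dimension exactly one.
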